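# Real-Time Computing with the Fewest Basis Filters: Sharp Size Bounds for Liquid State Machines on Lipschitz Inputs

Claude

*Autonomous unpublished manuscript*

Liquid state machines can approximate every time invariant filter with fading memory, but the theorem that guarantees this does not say how large the liquid has to be. We answer this question in the setting of that theorem: inputs are bounded and Lipschitz, liquid states are read without noise, and readouts may be nonlinear. For the filters that are Lipschitz with respect to a given memory profile, we determine exactly the size of the smallest liquid, linear or not, that approximates all of them to a given precision. We then prove matching asymptotic upper and lower bounds for the error with which past inputs can be recovered from a linear recurrent circuit. The bounds hold uniformly for all single-input circuits whose eigenvalues lie in a fixed sector. They yield the least size of a liquid built from such circuits, including the leading constant as the error tends to zero, for every memory profile and every set of admissible eigenvalues in the sector. In particular, leaky integrators with freely chosen time constants need between 1 and π times the optimal size, depending on the profile, while damped oscillators and recurrent tanh networks reach the optimal size asymptotically.

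## Introduction

A liquid state machine (LSM) passes an input stream through finitely many basis filters and applies a memory-less readout to their outputs. Theorem 1 of (Maass et al., 2002) states that such machines approximate every time invariant filter with fading memory, provided that the basis filters separate inputs and the readouts can approximate continuous functions. Three examples of separating classes accompany that theorem: delays, filters with exponential impulse responses, and dynamic synapses. The proof, like those in (Boyd & Chua, 1985) and (Maass & Sontag, 2000), rests on the Stone-Weierstrass theorem. It gives no bound on the number of basis filters, and therefore cannot tell a good liquid from a poor one.

The qualitative theory has since been extended considerably. Universality holds for echo state networks (Grigoryeva & Ortega, 2018), for certain reservoirs without fading memory (Sugiura et al., 2024), and for contracting networks in continuous time with affine readouts (Álvarez-López et al., 2026). Quantitative results for nonlinear targets are available in discrete time. They include mean square error bounds for random reservoirs (Gonon et al., 2023) and optimal growth rates for the number of bits that describe an approximating network (Pan et al., 2024). For linear targets and linear readouts, approximation rates were proved in (Li et al., 2022), and separations between real and complex eigenvalues in (Ran-Milo et al., 2024). The mean square error for recalling a delayed random input was bounded from both sides in (François et al., 2025), with the help of the same all-pass function that we use below. To our knowledge, none of this work gives the size of a liquid of leaky integrators or oscillators, with its constant, for uniform approximation of nonlinear filters in continuous time.

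The closest mathematical results belong to approximation theory. The sharp pointwise constant for approximating Lipschitz functions by polynomials was found in (Nikolskii, 1946). After a change of variable, polynomials correspond to the particular decay rates $1,2,\dots,m$. The Müntz-Jackson theorems (Newman, 1974; Ganelius & Newman, 1976) use a Blaschke product to treat general real exponents, but they determine a global error up to constant factors.

In this article we prove a pointwise law with the sharp constant for arbitrary real or complex spectra in a sector (Theorem 2). From it we derive a variational formula for the size of the liquid (Theorem 3). These are the main new results. They are measured against an exact bound for arbitrary nonlinear liquids (Theorem 1), which adapts the classical Borsuk-Ulam argument for widths (Tikhomirov, 1960; DeVore et al., 1989). Formal statements and proofs are given in the appendices.

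## Liquids of Prescribed Precision

We keep the setting of (Maass et al., 2002). Inputs $u=(u_1,\dots,u_n)$ belong to $U^n$, where $U$ is the set of functions $\mathbf R\to[-B,B]$ with Lipschitz constant at most $B'$. A *liquid of size* $m$ is a vector $L=(L_1,\dots,L_m)$ of real-valued time invariant filters with fading memory.[1] The output of the machine is $f((Lu)(t))$. The readout $f$ comes from a fixed class $CF$ with the *approximation property*: every continuous function on a compact subset of any $\mathbf R^m$ is a uniform limit of functions from $CF$.

A *memory profile* is a nonincreasing function $w:[0,\infty)\to[0,1]$ with $w(0)=1$, $w(s)\to0$ as $s\to\infty$, and $w(s_1)>0$ for some $s_1>0$. Put

$$\|u\|_w=\max_i\ \sup_{s\ge0}\ w(s)\,|u_i(-s)| .$$

Let $\mathcal F_w$ consist of all real-valued time invariant filters $F$, linear or not, with $|(Fu)(0)-(Fv)(0)|\le\|u-v\|_w$. For $0<\varepsilon<B$ we say that $L$ has *precision* $\varepsilon$ if

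$$\inf_{f\in CF}\ \sup_{u\in U^n,\ t\in\mathbf R}\ |(Fu)(t)-f((Lu)(t))|\le\varepsilon\qquad\text{for every }F\in\mathcal F_w .$$

Thus a single liquid has to serve all tasks in $\mathcal F_w$.

This notion also controls all other targets. By Lemma 1, a liquid of precision $\varepsilon$ approximates any time invariant fading memory filter $F$ to within any number larger than

$$\tfrac12\sup\{|(Fu)(0)-(Fv)(0)|:\ \|u-v\|_w\le2\varepsilon\}.$$

If $w$ is strictly positive, this quantity tends to $0$ with $\varepsilon$, by uniform continuity. Hence each upper bound below implies the universality theorem for the class in question, together with a bound on $m$.

The following notation is used throughout:

$$S=\{s\ge0:\ Bw(s)>\varepsilon\},\qquad r(s)=\frac{\varepsilon}{B'w(s)},\qquad I(\varepsilon)=\int_S\frac{ds}{2r(s)} .$$

The bounded interval $S$ contains the lags that matter, and $r(s)$ is the temporal resolution required at lag $s$. On $S$ the function $r$ is nondecreasing, with values in $[\varepsilon/B',B/B')$. Note that $I(\varepsilon)$ grows at least like $1/\varepsilon$. The sign $\sim$ means that a ratio tends to $1$ as $\varepsilon\to0$, with all other data fixed.

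[1] A filter is time invariant if it commutes with time shifts. It has fading memory if $(Fu)(0)$ depends continuously on $u$ with respect to uniform convergence on bounded subintervals of $(-\infty,0]$.

## The Size of an Optimal Liquid

Let $N(\varepsilon)$ be the largest number of pairwise disjoint intervals of the form $[s-r(s),s+r(s)]$ with $s\in S$. Theorem 1 shows that the least size of any liquid of precision $\varepsilon$ is exactly $nN(\varepsilon)$, that delay filters attain it, and that

$$N(\varepsilon)\sim I(\varepsilon)=\frac{B'}{2\varepsilon}\int_Sw(s)\,ds .$$

No upper bound can hold for all separating classes. Consider the class of filters that apply to a delayed input a continuous function supported in an interval of length $\delta$. This class separates inputs. But $m$ such filters vanish on all constant inputs outside a set of values of measure $m\delta$, so precision $\varepsilon$ requires $m\ge2(B-\varepsilon)/\delta$. A quantitative theory therefore has to examine how well a given kind of liquid separates.

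## Separation in Linear Recurrent Circuits

A *linear circuit* of size $m$ is a real system $\dot x=-Wx+bu_i$ in $\mathbf R^m$ that is driven by one input channel. We assume that the eigenvalues $\lambda_1,\dots,\lambda_m$ of $W$, listed with multiplicity, lie in a sector

$$\Gamma_\theta=\{\lambda\neq0:\ |\arg\lambda|\le\theta\},\qquad 0\le\theta<\pi/2 .$$

This limits the sharpness of resonances but not the range of time constants. The liquid state is $x(t)=\int_0^\infty e^{-Ws}b\,u_i(t-s)\,ds$. We also assume that $b,Wb,W^2b,\dots$ span $\mathbf R^m$, since otherwise a smaller circuit carries the same information. A diagonal $W$ gives a bank of *leaky integrators* with impulse responses $e^{-\lambda_js}$.

Let $R(t)$ be the least worst-case error with which a readout can recover $u_i(-t)$ from $x(0)$. Two quantities govern this error. The first is the *group delay*

$$\tau(\omega)=\sum_{j=1}^m\frac{2\operatorname{Re}\lambda_j}{|\lambda_j-i\omega|^2},$$

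familiar from the approximation of delays by all-pass filters (see for example (Mäkilä & Partington, 1999)). One may think of $\tau(\omega)$ as the time for which the circuit retains the frequency $\omega$.

The second is the *Bohr constant* of a nonempty closed set $\Sigma=-\Sigma$ of frequencies:

$$\beta(\Sigma)=\sup\{|g(0)|:\ g:\mathbf R\to\mathbf R\text{ bounded and 1-Lipschitz},\ \operatorname{supp}\hat g\subseteq\Sigma\}.$$

It increases with $\Sigma$, satisfies $\beta(a\Sigma)=\beta(\Sigma)/a$ for $a>0$, and is infinite if $0\in\Sigma$. If $\Omega=\operatorname{dist}(0,\Sigma)>0$, then

$$\frac1\Omega\le\beta(\Sigma)\le\frac{\pi}{2\Omega}. \tag{1}$$

The lower bound comes from $\cos(\Omega s)/\Omega$. The upper bound is Bohr's inequality (see (Hörmander, 1954)). A triangular wave shows that it is attained whenever $\Sigma$ contains all odd multiples of $\Omega$.

Theorem 2 states, up to arbitrarily small relative changes in $t$ and in the value, that

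$$R(t)\approx\min\bigl\{B,\ B'\beta(\{\omega:\tau(\omega)\le t\})\bigr\},$$

provided that $t$ is large compared with this Bohr constant. In words, the error at lag $t$ is the largest amplitude that an admissible input can reach using only the frequencies that the circuit has forgotten by then. How large $t$ must be in comparison depends on $\theta$ and on the tolerated relative change, but not on the circuit.

For the rates $1,\dots,m$ one has $\tau(m\omega)\to\log(1+\omega^{-2})$. For fixed $t>0$ this gives $mR(t)\to\frac\pi2B'\sqrt{e^t-1}$, which is Nikolskii's expression in the variable $e^{-t}$.

## The Cost of a Given Supply of Time Constants

Suppose that eigenvalues may be taken from a nonempty Borel set $\Lambda\subseteq\Gamma_\theta$ that is symmetric under conjugation. Let $m_\Lambda(\varepsilon)$ be the least size of a liquid of precision $\varepsilon$ that consists of one such circuit for each channel.

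By a *spectral measure* we mean a finite positive measure $\mu$ that is concentrated on $\Lambda$, symmetric under conjugation, and compactly supported in $\Gamma_\theta$. For $T>0$ put

$$\tau_\mu(\omega)=\int\frac{2\operatorname{Re}\lambda}{|\lambda-i\omega|^2}\,d\mu(\lambda),\qquad \beta_\mu(T)=\beta(\{\tau_\mu\le T\}).$$

Theorem 3 shows that $m_\Lambda(\varepsilon)\sim nM_\Lambda(\varepsilon)$ for every memory profile, where

$$M_\Lambda(\varepsilon)=\inf\{\mu(\Lambda):\ \beta_\mu(s)\le r(s)\text{ for all }s\in S\setminus\{0\}\}. \tag{2}$$

If $\Lambda$ is real, then $\tau_\mu$ decreases on $(0,\infty)$, and (2) becomes a linear program. One minimizes $\mu(\Lambda)$ subject to

$$\int\frac{2a}{a^2+\Omega(s)^2}\,d\mu(a)\ge s\quad\text{for all }s\in S,\qquad\text{where }\Omega(s)=\frac{\pi}{2r(s)}. \tag{3}$$

For $\Lambda=(0,\infty)$ its value lies between $I(\varepsilon)$ and $\pi I(\varepsilon)$. Appendix B solves it in the following cases.

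| Rates $\Lambda$ | Memory profile $w(s)$ | Asymptotic number of leaky integrators |
|---|---|---|
| $(0,\infty)$ | $1/(1+s)$ | $nN(\varepsilon)$ |
| $(0,\infty)$ | $\max(1-s/T,0)$ | $\frac\pi2\,nN(\varepsilon)$ |
| $(0,\infty)$ | $1$ on $[0,T]$, then $0$ | $\pi\,nN(\varepsilon)$ |
| $(0,a_*]$ | any profile with $sw(s)^2\to0$ | $\dfrac{n\pi^2B'^2}{8a_*\varepsilon^2}\,\sup_s sw(s)^2$ |

In the first case no liquid of any kind is asymptotically smaller than a bank of leaky integrators. The rates that achieve this are uniform on a logarithmic scale, an arrangement proposed on different grounds in (Shankar & Howard, 2013). The last row shows that a lower limit on the time constants makes the size grow like $\varepsilon^{-2}$, even for a finite window.

## Nonlinear and Randomly Connected Liquids

Appendix B contains three further consequences.

* For dynamic synapses of the form considered in (Maass & Sontag, 2000), the asymptotic count equals that for leaky integrators with the same rates. With this synapse model, all three examples that accompany the universality theorem are covered.
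* Banks of damped oscillators with freely chosen parameters reach the optimal size $(1+o(1))nN(\varepsilon)$ for every profile. So do recurrent networks of tanh neurons with freely chosen weights and time constants. Delay lines, which need an infinite-dimensional internal state, can thus be replaced by differential equations with asymptotically as many state variables as there were taps.
* A linear circuit with independent Gaussian connections of fixed gain below $1$ draws no first-order benefit from its complex eigenvalues. With the best common leak, its worst error of recall over a window $[0,T]$ is asymptotically $\pi B'T/(2m)$, the same as for leaky integrators.

## Discussion

Point-wise separation decides whether a class of basis filters is universal. For linear circuits with spectrum in a sector, the group delay decides in addition at what size a given precision is reached. The connections of the circuit enter only through its eigenvalues, and a whole family of nonlinear tasks enters only through its memory profile. This gives a quantitative form to the suggestion in (Maass et al., 2002) that a diversity of time constants is a computational resource.

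Several limits of these results should be kept in mind. We count basis filters and do not bound the complexity of the readout. As in the original theorem, states are read exactly, and the readouts for a bank of real exponentials can be very badly conditioned (Ran-Milo et al., 2024). We give no rate of convergence in Theorems 2 and 3. Circuits that mix several input channels obey the lower bound of Theorem 1, but are not covered by (2). Spike train inputs and integrate-and-fire dynamics are not treated.

## Appendix A: Mathematical Theory

The *history* of an input $u$ is the function $\varphi(s)=u(-s)$, $s\ge0$. The histories of inputs from $U$ form a set $\mathcal H$ that is compact under locally uniform convergence. We identify a time invariant fading memory filter $F$ with the continuous function $F(\varphi)=(Fu)(0)$ on $\mathcal H^n$. For a liquid $L$ put

$$d(L)=\sup\{w(s)|\varphi_i(s)-\psi_i(s)|:\ L(\varphi)=L(\psi),\ s\in S,\ i\le n\}.$$

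The first lemma is a standard principle of optimal recovery (Micchelli & Rivlin, 1977).

**Lemma 1:** Let $L$ be a liquid.

(a) For continuous $F:\mathcal H^n\to\mathbf R$,
$$\inf_{f\in CF}\sup|F-f\circ L|=\tfrac12\max\{|F(\varphi)-F(\psi)|:L(\varphi)=L(\psi)\}.$$

(b) $L$ has precision $\varepsilon$ if and only if $d(L)\le2\varepsilon$. Equivalently, any two inputs with the same liquid state are at distance at most $2\varepsilon$ in $\|\cdot\|_w$.

(c) If liquids $L^{(j)}$ converge uniformly to $L$, then $\limsup_j d(L^{(j)})\le d(L)$.

*Proof.* In (a) the inequality $\ge$ is clear. Let $D$ exceed the right-hand side. For a state $x\in L(\mathcal H^n)$, let $c_x$ be the midpoint between the extreme values of $F$ on $L^{-1}(x)$. By compactness, $|F-c_x|<D$ on the preimage of some neighborhood of $x$. Combining finitely many of the constants $c_x$ by a partition of unity gives a continuous $h$ with $|F-h\circ L|<D$. This $h$ can be approximated from $CF$.

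For (b), note that $w(s)|\varphi_i(s)-\psi_i(s)|\le2\varepsilon$ holds automatically for $s\notin S$. Now apply (a), and observe that the filters $\varphi\mapsto w(s)\varphi_i(s)$ belong to $\mathcal F_w$.

For (c), take nearly extremal pairs for $L^{(j)}$ and pass to a convergent subsequence. The two limits have the same state under $L$, and the convergence is uniform on the bounded set $S$. ∎

**Theorem 1:** For every memory profile and $0<\varepsilon<B$, every liquid of precision $\varepsilon$ has size at least $nN(\varepsilon)$, and there is a liquid of $nN(\varepsilon)$ delay filters with precision $\varepsilon$. Moreover
$$|N(\varepsilon)-I(\varepsilon)|\le1+\tfrac12\log(B/\varepsilon).$$

*Proof.* Take $N=N(\varepsilon)$ disjoint intervals with centers $t_1<\dots<t_N$ in $S$, and put $r_k=r(t_k)$. Choose $q>1$ such that $qB'r_k\le B$ and $q(r_k+r_{k+1})\le t_{k+1}-t_k$ for all $k$. For $y\in[-1,1]^{nN}$ let $\varphi^y_i$ interpolate the values $qB'r_ky_{ik}$ at the points $t_k$ linearly, and let it be constant outside $[t_1,t_N]$. Then $\varphi^y\in\mathcal H^n$.

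If $L$ has size less than $nN$, the Borsuk-Ulam theorem gives a point $y$ on the boundary of the cube with $L(\varphi^y)=L(\varphi^{-y})$. Hence $d(L)\ge2q\varepsilon$, and $L$ does not have precision $\varepsilon$.

Next, $N$ points suffice to meet all the intervals $[s-r(s),s+r(s)]$, $s\in S$. This is Gallai's greedy argument. Let $d_1\ge0$ be the infimum of the right endpoints. The intervals that miss $d_1$ lie strictly to its right. No $N$ of them are disjoint, because an interval ending close enough to $d_1$ could be added to them. Induction gives points $d_1,\dots,d_N$. Use these delays in every channel. Two histories that agree at these points differ by at most $2B'r(s)$ at each $s\in S$, so $d(L)\le2\varepsilon$.

It remains to compare $N$ with $I$. We have
$$\int_{t_k}^{t_{k+1}}\frac{ds}{2r(s)}\ge\frac{r_k+r_{k+1}}{2r_{k+1}}\ge1-\tfrac12\log\frac{r_{k+1}}{r_k},$$
and summation gives $I\ge N-1-\frac12\log(B/\varepsilon)$.

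Conversely, partition $S$ into at most $N$ intervals according to the nearest point $d_j$. On such an interval $r(s)\ge|s-d_j|$. Let $\rho$ and $\rho'$ be the infimum and supremum of $r$ there. Since $r$ is nondecreasing, the interval lies in $[d_j-\rho,d_j+\rho']$, and on it $r(s)\ge\max(\rho,s-d_j)$. It therefore contributes at most $1+\frac12\log(\rho'/\rho)$ to $I$. Summation gives $I\le N+\frac12\log(B/\varepsilon)$. ∎

We now turn to linear circuits. Put $c=\cos\theta$. For $\lambda\in\Gamma_\theta$ and real $\omega$,

$$c\max(|\lambda|,|\omega|)\le|\lambda-i\omega|\le2\max(|\lambda|,|\omega|). \tag{4}$$

**Lemma 2:** Let $\mu$ be a spectral measure and $\tau=\tau_\mu$. For $\sigma\ge0$ put
$$\tau(\omega;\sigma)=\int\frac{2\operatorname{Re}\lambda}{|\lambda-i\omega|^2+\sigma^2}\,d\mu(\lambda).$$

(a) For $\omega\ne0$ we have $|\tau'(\omega)|\le2\tau(\omega)/(c|\omega|)$. Hence multiplying or dividing $\omega$ by $a\ge1$ changes $\tau$ by a factor of at most $a^{2/c}$.

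(b) For every $q>1$ there is $\delta\in(0,1)$, depending only on $\theta$ and $q$, such that for all $\Omega>0$
$$\tau(\omega;\sigma)\ge q^{-1}\min_{\delta\Omega\le\rho\le\Omega}\tau(\rho)\qquad\text{whenever }|\omega|,\sigma\le\delta\Omega .$$

*Proof.* Part (a) follows by differentiation and (4).

For (b) we may assume $\Omega=1$. Take an integer $J\ge2$, and put $\delta=J^{-3J}$ and $\rho_l=J^{-3l}$ for $0\le l<J$. For every $\lambda$ and $l$,
$$(|\lambda-i\omega|^2+\sigma^2)^{1/2}\le|\lambda|+2\delta\le(1+1/J)\max(|\lambda|,\rho_l).$$
The intervals $[\rho_l/J,J\rho_l]$ are disjoint. So for a given $\lambda$ we have $|\lambda-i\rho_l|\ge(1-1/J)\max(|\lambda|,\rho_l)$ for all but at most one $l$. For that $l$ we use (4). Therefore
$$\frac1J\sum_l\tau(\rho_l)\le\Bigl(1+\frac1J\Bigr)^2\Bigl[\Bigl(1-\frac1J\Bigr)^{-2}+\frac1{Jc^2}\Bigr]\tau(\omega;\sigma).$$
The factor on the right tends to $1$ as $J\to\infty$. ∎

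Call a function $\varphi$ on $[0,\infty)$ *invisible* to a circuit if $\int_0^\infty e^{-Ws}b\,\varphi(s)\,ds=0$. The $m$ components of $e^{-Ws}b$ are linearly independent. They therefore span the same complex space as the functions $s^le^{-\lambda s}$, where $\lambda$ is an eigenvalue and $l$ is less than its multiplicity. Thus $\varphi$ is invisible exactly when its Laplace transform $\Phi(z)=\int_0^\infty e^{-zs}\varphi(s)\,ds$ vanishes at $\lambda_1,\dots,\lambda_m$, with multiplicities.

Since $\mathcal H$ is convex and symmetric, Lemma 1 gives
$$R(t)=\max\{|\varphi(t)|:\ \varphi\in\mathcal H\text{ invisible}\}.$$

**Theorem 2:** For all $0\le\theta<\pi/2$ and $0<\eta<1$ there is a constant $K=K(\theta,\eta)$ such that the following holds for every linear circuit with eigenvalues in $\Gamma_\theta$ and every $T>0$.

(a) If $\Sigma=\{\tau\le T\}$ satisfies $T\ge K\beta(\Sigma)$, then
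$$R(t)\le(1+\eta)B'\beta(\Sigma)\qquad\text{for }0\le t\le(1-\eta)T .$$

(b) If $\Sigma$ is the set $\{\tau\le T\}$, or any nonempty closed symmetric subset of it, and $T\ge K\beta(\Sigma)$, then
$$R(t)\ge\min\{B,(1-\eta)B'\beta(\Sigma)\}\qquad\text{for }t\ge(1+\eta)T .$$
This bound is witnessed by an invisible history with $\varphi(0)=0$.

*Proof.* Let $\Omega=\operatorname{dist}(0,\Sigma)$, which is positive because $\beta(\Sigma)$ is finite. Replace $\varphi(s)$ by $(\Omega/B')\varphi(s/\Omega)$, $\lambda_j$ by $\lambda_j/\Omega$, and $T$ by $\Omega T$. We may then assume $\Omega=B'=1$. By (1), $\beta=\beta(\Sigma)$ lies in $[1,\pi/2]$, and $T\ge K$. So it suffices to prove both claims for all sufficiently large $T$.

Fix a small $\xi>0$ that depends only on $\theta$ and $\eta$. All terms $O(\cdot)$ and $o(1)$ below refer to $T\to\infty$ and depend only on $\theta,\eta,\xi$. We write $\hat g(\omega)=\int g(s)e^{-i\omega s}ds$, and choose two real Schwartz functions:

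* a mollifier $k\ge0$ with $\int k=1$, $\int|s|k(s)\,ds\le\xi$, and $\hat k$ compactly supported;
* an envelope $E$ with $|E|\le E(0)=1$, $\operatorname{supp}\hat E\subseteq[-\xi,\xi]$, and $(1+|s|)|E'(s)|\le\xi$.

To obtain $E$, take $E_0$ with $E_0(0)=1$ whose transform is smooth, even, nonnegative and supported in $[-1,1]$. Put $E(s)=J^{-1}\sum_{l=J+1}^{2J}E_0(2^{-l}s)$ with $J$ large. This works because $\sum_{l\in\mathbf Z}2^{-l}|s||E_0'(2^{-l}s)|$ is bounded in $s$.

Both parts use the all-pass function
$$\Theta(z)=\prod_{j=1}^m\frac{\lambda_j-z}{\bar\lambda_j+z}.$$
On the imaginary axis $\Theta(i\omega)=e^{-i\vartheta(\omega)}$ with $\vartheta$ real and $\vartheta'=\tau$. For $\sigma>0$,

$$-\log|\Theta(\sigma+i\omega)|=\sum_j\operatorname{artanh}\frac{2\sigma\operatorname{Re}\lambda_j}{|\lambda_j-i\omega|^2+\sigma^2}\ \ge\ \sigma\,\tau(\omega;\sigma). \tag{5}$$

*Part (a).* Let $\varphi$ be invisible and 1-Lipschitz. Put
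$$\tau_*(\rho)=\sum_j\frac{2\operatorname{Re}\lambda_j}{\max(|\lambda_j|,\rho)^2},\qquad P=\tau_*(1),\qquad p=\max(1,|\varphi(0)|).$$
The function $\tau_*$ is nonincreasing, and $\rho^2\tau_*(\rho)$ is nondecreasing. We have $\tau\ge T$ on $[-1,1]$ and $\tau(1)=T$, so (4) gives $c^2T\le P\le4T$. The first two steps use only the sector condition and the size of $P$.

*Step 1: division by $\Theta$.* We claim that if $P\ge2/c$, then

$$|\Phi(z)|\le C_\theta\,p\,P^6\,|\Theta(z)|\qquad\text{for }\operatorname{Re}z>1/P. \tag{6}$$

Consider the domain $D=\{z:\operatorname{Re}z>\min(1,|z|^2)/P\}$. At a boundary point $z=\sigma+i\omega\ne0$ we have $\sigma\le c|z|/2$, and so $|\omega|\ge\sqrt3|z|/2$. By (4),
$$|\lambda_j-z|\ge|\lambda_j-i\omega|-\sigma\ge\tfrac c3\max(|\lambda_j|,|z|).$$
Hence at such a point
$$-\log|\Theta(z)|=\frac12\sum_j\log\Bigl(1+\frac{4\sigma\operatorname{Re}\lambda_j}{|\lambda_j-z|^2}\Bigr)\le\frac9{c^2}\,\sigma\tau_*(|z|)\le\frac9{c^2}.$$
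The last inequality holds because $\min(1,\rho^2)\tau_*(\rho)\le P$ for all $\rho>0$.

From $|\varphi(s)|\le p(1+s)$ we get $|\Phi(z)|\le p(\sigma^{-1}+\sigma^{-2})$ whenever $\sigma=\operatorname{Re}z>0$. Since $|z/(1+z)|\le\min(1,|z|)$, it follows that $|z/(1+z)|^4|\Phi(z)|\le2pP^2$ on $\overline D\setminus\{0\}$. The function
$$\Psi(z)=\Bigl(\frac z{1+z}\Bigr)^4\frac{\Phi(z)}{\Theta(z)}$$
is holomorphic in the right half-plane, because $\varphi$ is invisible. It is bounded on $D$, because $|\Theta|\to1$ at $0$ and at $\infty$. The maximum principle for bounded functions, which allows these two exceptional boundary points, gives $|\Psi|\le2e^{9/c^2}pP^2$ on $D$. Finally $|(1+z)/z|\le1+P$ for $\operatorname{Re}z>1/P$. This proves (6).

*Step 2: the value at lag $0$.* Integration by parts gives $|\Phi(1)-\varphi(0)|\le1$. By (5), $|\Theta(1)|\le e^{-P/2}$. So (6) yields a constant $P_0\ge2/c$, depending only on $\theta$, such that $P\ge P_0$ implies $|\varphi(0)|\le1+p/2$, and therefore $|\varphi(0)|\le2$.

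Apply this statement to the function $a\varphi(s/a)$ and the eigenvalues $\lambda_j/a$, where $a=P/P_0\ge1$. The new value of $P$ is $a\tau_*(a)\ge P/a=P_0$. We conclude that $|\varphi(0)|\le2/a=O(1/T)$. In particular $p=1$ for large $T$.

*Step 3: the retained frequencies are almost absent.* Put $\sigma=16\log T/(\eta T)$, and let $\omega$ be within distance $\xi$ of the complement $\Sigma^c$. If $\xi$ is small, then $\tau(\omega)\ge(1-\eta/4)T$. This is clear for $|\omega|\le1$ and follows from Lemma 2(a) otherwise.

Take $\delta$ from Lemma 2(b) for $q=(1-\eta/2)^{-1}$. For large $T$ we then have $\tau(\omega;\sigma)\ge(1-\eta/2)T$. For $|\omega|\le\delta$ this is Lemma 2(b). For $|\omega|>\delta$ it follows from $\tau(\omega;\sigma)\ge\tau(\omega)/(1+\sigma^2/(c\delta)^2)$.

Since $\sigma>1/P$ for large $T$, (5) and (6) give, for these $\omega$ and $0\le t\le(1-\eta)T$,

$$e^{\sigma t}|\Phi(\sigma+i\omega)|=O(T^6e^{-\sigma\eta T/2})=O(T^{-2}). \tag{7}$$

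*Step 4: localization at lag $t$.* Let $f(s)=E(s-t)e^{-\sigma(s-t)}\varphi(s)$ for $s\ge0$, and $f(s)=0$ for $s<0$. Then $f(t)=\varphi(t)$. Up to the factor $1/2\pi$, the transform $\hat f$ is the convolution of $e^{\sigma t}\Phi(\sigma+i\omega)$ with $e^{-i\omega t}\hat E(\omega)$. By (7), $\hat f=O(T^{-2})$ on $\Sigma^c$.

For $y\ge-T$ we have $e^{-\sigma y}\le(1+|y|)^{16/\eta}$, by concavity of the logarithm. Also $e^{-\sigma y}\to1$ locally uniformly. For almost every $s>0$, writing $y=s-t$,
$$f'(s)=e^{-\sigma y}\bigl[(\varphi'(s)-\sigma\varphi(s))E(y)+\varphi(s)E'(y)\bigr],\qquad|\varphi(s)|\le(1+|\varphi(t)|)(1+|y|).$$
Since $E$ and $E'$ decay rapidly, we obtain
$$|f'(s)|\le\ell:=1+(\xi+o(1))(1+|\varphi(t)|).$$
The jump of $f$ at $0$ is $e^{\sigma t}E(-t)\varphi(0)$, which is $o(1)$ by Step 2. Consequently
$$|(k*f)'|\le\ell+o(1),\qquad|(k*f)(t)-\varphi(t)|\le\xi\ell+o(1).$$

Define $g$ by $\hat g=\mathbf 1_\Sigma\hat k\hat f$. It is real and bounded. Since $\hat k$ has compact support, $g-k*f$ and its derivative are uniformly $O(T^{-2})$. The definition of $\beta$ gives $|g(t)|\le\beta\sup|g'|$. Hence
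$$|\varphi(t)|\le(\beta+\xi)\ell+o(1).$$
Insert the value of $\ell$ and solve for $|\varphi(t)|$. Since $1\le\beta\le\pi/2$, we get $|\varphi(t)|\le(1+\eta)\beta$ for small $\xi$ and large $T$.

*Part (b).* Choose a bounded 1-Lipschitz function $g_0$ with $\operatorname{supp}\hat g_0\subseteq\Sigma$ and $g_0(0)\ge\beta-\xi$. By (1), $|g_0|\le\pi/2$. Put $g=E\cdot(k*g_0)$. Then
$$|g'|\le1+2\xi,\qquad g(0)\ge\beta-2\xi,\qquad|g|\le\tfrac\pi2|E| .$$
Every Schwartz seminorm of $g$ is $O(1)$. The support of $\hat g$ lies in a fixed bounded set and within distance $\xi$ of $\Sigma$. If $\xi$ is small, Lemma 2(a) shows that $\tau\le(1+\eta/4)T$ and $\tau'=O(T)$ on this support.

Let $t_0=(1+\eta/2)T$. Define a real Schwartz function $h$ by $\Theta(i\omega)\hat h(\omega)=e^{-i\omega t_0}\hat g(\omega)$. Its derivatives are
$$h^{(j)}(s)=\frac1{2\pi}\int(i\omega)^j\hat g(\omega)\,e^{i(\omega(s-t_0)+\vartheta(\omega))}\,d\omega .$$
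For $s\le1$ put $y=\eta T/4-s$, so that $y\ge\eta T/8$ for large $T$. On the support of $\hat g$ the phase has derivative $s-t_0+\tau(\omega)\le-y$ and second derivative $O(T)$. One integration by parts gives
$$h^{(j)}(s)=O(1/y+T/y^2)=O(1/y),\qquad j=0,1,2 .$$
Fix a smooth real function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Then $(1-\chi)h$ has norm $O(T^{-1/2})$ in the Sobolev space $H^2(\mathbf R)$.

Define $\psi$ by $\hat\psi(\omega)=\Theta(i\omega)\widehat{\chi h}(\omega)$. The function $\Theta$ is a real constant plus the Laplace transform of a real integrable function on $[0,\infty)$. So $\psi$ is a real Schwartz function that vanishes on $(-\infty,0]$, and its Laplace transform is $\Theta$ times that of $\chi h$. Thus $\psi$ is invisible.

Multiplication of the Fourier transform by $\Theta(i\omega)$ preserves Sobolev norms. Hence $\psi-g(\cdot-t_0)$ has norm $O(T^{-1/2})$ in $H^2(\mathbf R)$. By the Sobolev inequality, this difference and its derivative are uniformly $O(T^{-1/2})$.

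For large $T$ we thus have $|\psi'|\le1+3\xi$ and $\max|\psi|\ge\beta-3\xi$. Because $|g|\le\frac\pi2|E|$, the maximum is attained at a point $t_1=t_0+O(1)\le(1+\eta)T$.

Given $t\ge(1+\eta)T$, shift $\psi$ to the right by $t-t_1$. This multiplies its Laplace transform by an exponential, so it stays invisible. Divide by $1+3\xi$, and if the maximum still exceeds $B$, scale it down to $B$. For small $\xi$ the result is a history with all the required properties. ∎

**Theorem 3:** Let $\theta<\pi/2$, and let $\Lambda\subseteq\Gamma_\theta$ be a nonempty Borel set that is symmetric under conjugation. Then for every memory profile
$$m_\Lambda(\varepsilon)\sim nM_\Lambda(\varepsilon).$$
If $\Lambda$ has no isolated points, this size is reached with distinct eigenvalues in each channel, hence by uncoupled leaky integrators and damped oscillators. An oscillator counts as two basis filters.

*Proof.* By Lemma 1, the liquid has precision $\varepsilon$ exactly when $R(s)\le B'r(s)$ on $S$ in every channel. So we may assume $n=1$. We also assume that $\varepsilon$ is so small that $s_1\in S$.

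Fix $1<q<2$ and put $q'=q^{c/2}\le\sqrt q$. Choose $\eta>0$ with $(1-\eta)q'>1$, which implies $1+\eta<q'$. Take $K$ from Theorem 2, and take $\delta$ from Lemma 2(b) for the factor $\sqrt q$. Constants below do not depend on $\varepsilon$ or on the measures.

By Lemma 2(a), $\{\tau_\mu\le T\}\subseteq q'\{\tau_\mu\le qT\}$. Hence

$$\beta_\mu(qT)\ge q'\beta_\mu(T). \tag{8}$$

By (1) and continuity,

$$\beta_\mu(T)\le\rho\quad\text{implies}\quad\tau_\mu(\omega)\ge T\ \text{ for }|\omega|\le1/\rho. \tag{9}$$

By (4), $\tau_\mu(\omega)\le2\mu(\Lambda)/(c^2|\omega|)$. Together with (9) at the lag $s_1$, this shows that $M_\Lambda(\varepsilon)\to\infty$. Additive constants are therefore negligible.

Fix $\lambda_0\in\Lambda$, and let $\mu_0$ be the sum of the unit masses at $\lambda_0$ and $\bar\lambda_0$. A large multiple of $\mu_0$ is feasible in (2), so $M_\Lambda(\varepsilon)$ is finite.

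*Step 1: short lags cost only a constant.* We claim that for each $K'>0$ there is $C$ with the following property. If $\beta_\mu(s_1)\le r(s_1)$, then $\mu^+=\mu+C\mu_0$ satisfies

$$\beta_{\mu^+}(K'r(s))\le r(s)\qquad\text{for all }s\in S. \tag{10}$$

By (1) it suffices that $\tau_{\mu^+}(\omega)>K'r(s)$ for $|\omega|\le2/r(s)$. By (9) and Lemma 2(a),
$$\tau_\mu(\omega)\ge c_1:=s_1\bigl(w(s_1)/2\bigr)^{2/c}\qquad\text{for }|\omega|\le2/r(0).$$
This settles the lags with $K'r(s)<c_1$. For the other lags, $r(s)$ lies in the fixed interval $[c_1/K',B/B']$, and the term $C\mu_0$ suffices if $C$ is large.

*Step 2: the lower bound.* Let $\nu$ count the eigenvalues of a circuit of size $m$ and precision $\varepsilon$. Put $K'=2\pi K/\delta$. We claim that

$$\beta_\nu(s/q^2)\le r(s)\qquad\text{whenever }s\in S\text{ and }s\ge K'r(s). \tag{11}$$

Suppose that this fails at $s$, and put $\Omega_1=1/(2r(s))$. By (8), $\beta_\nu(s/q)\ge q'r(s)$.

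If the set $\{\tau_\nu\le s/q\}$ avoids $[-\delta\Omega_1,\delta\Omega_1]$, call it $\Sigma$. Otherwise Lemma 2(b) gives $\rho\in[\delta\Omega_1,\Omega_1]$ with $\tau_\nu(\rho)\le s/\sqrt q$, and we put $\Sigma=\{\pm\rho\}$. In both cases $\tau_\nu\le T:=s/\sqrt q$ on $\Sigma$, and by (1)
$$q'r(s)\le\beta(\Sigma)\le\pi r(s)/\delta\le T/K .$$
Theorem 2(b) now gives $R(s)\ge\min\{B,(1-\eta)q'B'r(s)\}>B'r(s)$. This contradiction proves (11).

Thus $\mu=q^2\nu$ satisfies the constraint in (2) at all lags $s\ge K'r(s)$. For small $\varepsilon$ these include $s_1$. By (10), $\mu^+$ satisfies the constraint at the remaining lags as well. Therefore $M_\Lambda(\varepsilon)\le q^2m+2C$.

*Step 3: rounding a measure.* We claim that for every spectral measure $\mu$ there is a spectral measure $\nu$ with finite support and integer masses such that $\nu(\Lambda)\le\mu(\Lambda)$ and

$$\tau_\nu(\omega)\ge\tau_\mu(\omega)/q-C_1/|\omega|\qquad(\omega\ne0), \tag{12}$$

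where $C_1$ depends only on $\theta$ and $q$.

Let $\kappa(\lambda,\omega)$ be the contribution of the pair $\lambda,\bar\lambda$ to the group delay, where a real $\lambda$ is taken twice. Let $\tilde\mu$ be one half of the image of $\mu$ under $\lambda\mapsto\operatorname{Re}\lambda+i|\operatorname{Im}\lambda|$. Then $\tau_\mu(\omega)=\int\kappa(\lambda,\omega)\,d\tilde\mu(\lambda)$.

By (4), the closed upper half of $\Gamma_\theta$ can be partitioned into cells on which $\kappa(\cdot,\omega)$ varies by a factor of at most $q$ for every $\omega$, with a bounded number of cells in each annulus $2^j\le|\lambda|<2^{j+1}$. In each cell of positive mass choose a point $\lambda\in\Lambda$. Take as many copies of the pair $\lambda,\bar\lambda$ as the integer part of the $\tilde\mu$-mass of the cell. Dropping the fractional parts lowers the group delay by at most a constant times
$$\sum_{j\in\mathbf Z}\frac{2^j}{\max(2^j,|\omega|)^2}\le\frac4{|\omega|}.$$
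This proves (12).

*Step 4: the upper bound.* Let $\mu$ be feasible in (2). Choose a new $K'\ge K$ with $(q^4-q^3)K'\ge C_1/\delta$, and form $\mu^+$ by Step 1. Round $q^5\mu^+$ to $\nu$ by Step 3. A companion matrix gives a circuit whose eigenvalues are counted by $\nu$. Its size is at most $q^5(\mu(\Lambda)+2C)$.

Let $s\in S$ and $T=\max(s,K'r(s))$. Then $\beta_{\mu^+}(T)\le r(s)$. By (12), $\tau_\nu(\omega)\ge q^3T$ whenever $\tau_{\mu^+}(\omega)\ge T$ and $|\omega|\ge\delta/r(s)$. By (9) this covers the range $\delta/r(s)\le|\omega|\le1/r(s)$. Lemma 2(b) then gives $\tau_\nu(\omega)\ge q^{5/2}T$ for $|\omega|\le\delta/r(s)$. Hence
$$\{\tau_\nu\le q^2T\}\subseteq\{\tau_{\mu^+}\le T\},$$
and (8) yields $\beta_\nu(qT)\le r(s)/q'$. Theorem 2(a), applied with $qT$ in place of $T$, gives $R(s)\le(1+\eta)B'r(s)/q'$. So the circuit satisfies even the strict inequality $d(L)<2\varepsilon$.

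Letting first $\varepsilon\to0$ and then $q\to1$ in Steps 2 and 4 proves $m_\Lambda\sim M_\Lambda$.

Finally, suppose that $\Lambda$ has no isolated points. Each pair from Step 3 can be moved arbitrarily little within $\Lambda$, to a conjugate pair or to two real points, so that all eigenvalues become distinct. The impulse response of the companion circuit changes continuously in $L^1$. By Lemma 1(c) the inequality $d(L)<2\varepsilon$ persists. A linear change of coordinates then decouples the circuit without changing $d(L)$. ∎

## Appendix B: Details of the Examples

We use $\Omega(s)=\pi/(2r(s))$ from (3). This function is nonincreasing, takes values between $\pi B'/(2B)$ and $\Omega(0)=\pi B'/(2\varepsilon)$ on $S$, and satisfies $\int_S\Omega(s)\,ds=\pi I(\varepsilon)$.

One construction is needed twice. Suppose that $\Lambda$ is invariant under dilations, and let $\mu_*$ be a spectral measure with $\tau_{\mu_*}>1$ on $(-1,1)$. Let $\mu$ be the superposition of its images under $\lambda\mapsto\Omega(s')\lambda$, with weights $\Omega(s')\,ds'$ for $s'\in S$. For $0<s\in S$ and $|\omega|<\Omega(s)$,
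$$\tau_\mu(\omega)=\int_S\tau_{\mu_*}\bigl(\omega/\Omega(s')\bigr)\,ds'>s .$$
By (1), $\mu$ is feasible in (2). Hence

$$M_\Lambda(\varepsilon)\le\pi\,\mu_*(\Lambda)\,I(\varepsilon). \tag{13}$$

**Corollary 1 (leaky integrators):** For $\Lambda=(0,\infty)$ and every profile, $I(\varepsilon)\le M_\Lambda(\varepsilon)\le\pi I(\varepsilon)$. The four asymptotic formulas in the table hold.

*Proof.* The upper bound is (13) with a unit mass at $1$. For the lower bound, let $\mu$ satisfy (3). The region under the graph of $\tau_\mu$ on $(0,\infty)$ has area $\pi\mu(\Lambda)$. It contains $\{(\omega,s):s\in S,\ 0<\omega\le\Omega(s)\}$, which has area $\pi I$.

For $w=1/(1+s)$ we have $\pi I=\Omega(0)\log(B/\varepsilon)$ and $s\Omega(s)\le\Omega(0)$. Given $q>1$, take
$$d\mu=\frac{q\Omega(0)}{\pi}\,\frac{da}{a}\qquad\text{on }\Bigl[\frac{\pi B'}{2BJ},\ J\Omega(0)\Bigr].$$
For $\pi B'/(2B)\le\omega\le\Omega(0)$ this gives
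$$\omega\tau_\mu(\omega)\ge\frac{2q}\pi\,\Omega(0)\bigl(\arctan J-\arctan J^{-1}\bigr)\ge\Omega(0),$$
if $J$ is large enough in terms of $q$. So $\mu$ is feasible, and its mass is $(q+o(1))I$.

Since $2a\omega\le a^2+\omega^2$, condition (3) implies $M_\Lambda\ge s\Omega(s)$ for all $s\in S$. For the window, $s=T$ gives $M_\Lambda\ge\pi I$.

For the triangular profile, $s=T/2$ gives $M_\Lambda\ge T\Omega(0)/4\sim\pi I/2$. A point mass of this size at $a=\Omega(0)/2$ is feasible. Indeed, with $y=w(s)$, the constraint reads $1/(1+4y^2)\ge1-y$, which is equivalent to $y(1-2y)^2\ge0$.

For $\Lambda=(0,a_*]$ put $Q=\sup_{s\in S}s\Omega(s)^2$. The bound $\tau_\mu(\omega)\le2a_*\mu(\Lambda)/\omega^2$ gives $M_\Lambda\ge Q/(2a_*)$. A point mass at $a_*$ of size $(Q+a_*^2\sup S)/(2a_*)$ is feasible. If $sw(s)^2\to0$, then $\sup S=o(\varepsilon^{-2})$, while $Q\sim(\pi B'/2\varepsilon)^2\sup_ssw(s)^2$.

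In each case the entry of the table now follows from Theorems 1 and 3. ∎

**Corollary 2 (nonlinear liquids):** Let $w$ be any memory profile.

(a) Let $\Lambda\subseteq(0,\infty)$ be an interval of positive length, and let $v_0>B$. Take as basis filters the dynamic synapses
$$v(t)\Bigl(1+\rho\int_0^\infty e^{-as}v(t-s)\,ds\Bigr),\qquad v=v_0+u_i,\quad a\in\Lambda,\quad\rho>0 .$$
The least size of such a liquid of precision $\varepsilon$ is asymptotic to $nM_\Lambda(\varepsilon)$.

(b) The least size of a bank of damped oscillators of precision $\varepsilon$, with unrestricted parameters, is asymptotic to $nN(\varepsilon)$. The same holds for networks
$$\dot x_j=-a_jx_j+\sum_lA_{jl}\tanh x_l+\sum_iC_{ji}u_i,\qquad a_j>0,$$
among those that have for each input in $U^n$ a unique bounded solution, depending on the input with fading memory.

*Proof.* (a) Two synapses with the same $a$ and different $\rho$ determine $v(t)$, which is positive. Once $v(t)$ is known, each synapse determines the output of the leaky integrator with its rate. So one additional synapse per channel reproduces any bank of leaky integrators.

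Conversely, suppose that $\varphi(0)=0$ and that $\varphi$ is invisible to the bank formed by the rates of the synapses in its channel. Then $\varphi$ and $-\varphi$ produce the same synaptic outputs. The lower bound in Theorem 3 used only such histories, so it applies unchanged.

(b) The lower bounds follow from Theorem 1. Given $q>1$, let $\mu_*$ have density $q/(2\pi)$ with respect to length on the segment $\{\alpha+iy:|y|\le1+\sqrt\alpha\}$. If $\alpha>0$ is small, its mass is at most $q^2/\pi$, and
$$\tau_{\mu_*}(\omega)\ge\frac{2q}\pi\arctan\alpha^{-1/2}>1\qquad\text{for }|\omega|\le1 .$$
Let $\Lambda$ be a sector containing the segment. By (13), $M_\Lambda\le q^2I$. The proof of Theorem 3 provides a liquid of size at most $(q^2+o(1))nI$ with $d(L)<2\varepsilon$, whose eigenvalues may be taken distinct and nonreal. Since $q>1$ was arbitrary, this proves the claim for oscillators.

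Now replace the oscillator with eigenvalues $a\pm i\omega_0$ by the two neurons
$$\dot x=-ax-\omega_0\tanh y+\gamma u_i,\qquad\dot y=-ay+\omega_0\tanh x,$$
with a small input gain $\gamma>0$. The function $V=\log\cosh x+\log\cosh y$ satisfies $\dot V\le-aV+\gamma B$, because $x\tanh x\ge\log\cosh x$. So the convex set $\{V\le\gamma B/a\}$ is forward invariant and contains every solution that is bounded in the past.

For small $\gamma$, the Jacobian on this set is within $a/2$ of its value at the origin. Solutions in the set therefore approach each other at rate $a/2$ in the Euclidean norm. This gives a unique bounded solution, which is a time invariant filter with fading memory and has size $O(\gamma)$.

Since $\tanh x=x+O(x^3)$, the scaled state $(x,y)/\gamma$ converges uniformly to the state of the linear oscillator as $\gamma\to0$. Scaling does not change $d(L)$. By Lemma 1(c), the network has precision $\varepsilon$ for small $\gamma$. ∎

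**Corollary 3 (random circuits):** Fix $0<\gamma<1$ and $T>0$. Let $G$ be an $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries, let $b\ne0$ be deterministic, and let $R_a$ be the error of recall of the circuit with $W=a(\mathrm{Id}-\gamma G)$. Then, in probability as $m\to\infty$,
$$m\,\inf_{a>0}\ \sup_{0\le t\le T}R_a(t)\longrightarrow\frac{\pi B'T}2 .$$

*Proof.* The determinant of $(b,Gb,\dots,G^{m-1}b)$ is a nonzero polynomial in the entries of $G$. So the spanning condition holds almost surely, for all $a$.

We use two known facts. The spectral radius of $G$ is at most $1+o(1)$ in probability (Geman, 1986). The empirical distribution of its eigenvalues converges weakly in probability to the uniform distribution on the unit disc (Tao & Vu, 2010).

Thus, with probability tending to $1$, the eigenvalues of $\mathrm{Id}-\gamma G$ lie in a fixed closed disc with center $1$ and radius less than $1$, hence in a fixed sector. The functions
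$$\lambda\mapsto(1+\omega^2)\operatorname{Re}\frac2{\lambda-i\omega},\qquad\omega\in\mathbf R,$$
are harmonic and locally uniformly bounded in the right half-plane. They are therefore equicontinuous on that disc. By the mean value property, each has mean $2$ over $|\lambda-1|\le\gamma$. It follows that for every $1<q<\sqrt2$, with probability tending to $1$,
$$\frac1q\cdot\frac{2ma}{a^2+\omega^2}\le\tau(\omega)\le q\cdot\frac{2ma}{a^2+\omega^2}\qquad\text{for all }a>0,\ \omega\in\mathbf R .$$

Work on this event, with $m$ large and $\eta=1-1/q$. For every $a$ we have $\tau(\omega)\le qm/|\omega|$, so $\tau\le T/q$ on $\Sigma=\{|\omega|\ge q^2m/T\}$. Theorem 2(b) gives
$$R_a(T)\ge\frac{\pi B'T}{2q^3m}.$$
For $a=m/T$ we have $\tau(\omega)>qT$ whenever $|\omega|<a\sqrt{2/q^2-1}$. Theorem 2(a) and (1) give
$$\sup_{0\le t\le T}R_a(t)\le\frac{q\,\pi B'T}{2m\sqrt{2/q^2-1}} .$$
Letting $q\to1$ completes the proof. ∎
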